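# Approximation Thresholds for Ridesharing with a Greedy Profit Target

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the RPC+ problem of Gu and Liang, drivers are matched with groups of at most $\lambda$ passengers. Only matches of non-negative profit are allowed, and the goal is to serve as many passengers as possible while meeting a profit target. Gu and Liang give the ratio $\frac1{2\lambda}$ for targets up to the profit of a greedy assignment, and $\frac2{3\lambda}$ for a smaller range of targets. We show that, unless P = NP, neither ratio can be improved by any constant, for any fixed $\lambda\ge2$. This holds even when profit is a flat fare per passenger minus mileage.

More generally, let the target give up a $\delta$ fraction of the profit of the greedy matches that carry at most $b$ passengers. For every fixed $\lambda\ge2$, $1\le b<\lambda$ and rational $\delta\in[0,1]$, the supremum of the polynomial-time ratios is exactly
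$$\min\Big\{\delta+\frac{1-\delta}{2\lambda},\ \frac{b+1}{(b+2)\lambda}\Big\},$$
assuming P ≠ NP. We also treat instances in which dropping passengers never makes a non-negative profit negative. There, giving up a $\delta$ fraction of the whole greedy profit allows the ratio $1-e^{-\delta}-\varepsilon$ for every fixed $\lambda$ and $\varepsilon>0$. This is optimal as $\lambda\to\infty$ unless P = NP.

## 1 Introduction

A ridesharing operator wants both to carry many passengers and to earn a profit. Gu and Liang [1] combined these goals in the *ridesharing with profit constraint* (**RPC**) problem. We study their variant **RPC+**, which is defined formally in Section 2:

- A *match* consists of a driver and a group of at most $\lambda$ passengers, and it has a profit. The task is to choose disjoint matches of non-negative profit so that the total profit is at least a target $c$ and as many passengers as possible are served.

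The problem is polynomially solvable for $\lambda=1$. For $\lambda\ge2$, even deciding whether a target can be met is NP-hard [1]. Gu and Liang therefore derive the target from the profit $w(M')$ of a greedy assignment $M'$. Let $A_b$ be the set of matches of $M'$ with at most $b$ passengers. We consider the targets
$$0\le c\le w(M')-\delta\,w(A_b). \tag{1.1}$$
The ratio $\frac1{2\lambda}$ of [1] concerns $\delta=0$. The ratio $\frac2{3\lambda}$ of their algorithm LS2 concerns $b=1$ and $\delta=\frac{\lambda-1}{\lambda+1}$. The case $b=\lambda$ gives the targets $c\le(1-\delta)w(M')$.

To our knowledge, the previous hardness bounds for these targets are those inherited from $k$-set packing, with $k=\lambda$ or $k=\lambda+1$. Hazan, Safra and Schwartz [2] proved a hardness factor of $\Omega(k/\log k)$. Lee, Svensson and Thiery [3] raised it to $k/(12+\varepsilon)$ for large $k$, assuming NP ⊄ BPP. Two recent preprints [4, 5] place the asymptotic factor at $k/4$. This gives a barrier near $4/\lambda$ for large $\lambda$, which is six to eight times the ratios of [1]. For $\lambda=2$, the corresponding problem is 3-dimensional matching, which has a $(3/4-\varepsilon)$-approximation [6]. Its hardness cannot explain the ratios $1/4$ and $1/3$.

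Our lower bounds use the profit constraint itself. One part of an instance contains almost all the passengers, but serving them lowers the profit. The loss can be recovered only by solving a hard packing problem in another, much smaller part.

Several tools are borrowed. The exchanges in Section 3 extend the improvements of LS2, and the bound $\frac{b+1}{(b+2)\lambda}$ for $A_b=\emptyset$ is Corollary 4.1 of [1]. Reducing optimization to repeated improvement is a standard idea [7]. Section 4 combines pipage rounding [8] with the rounding for separable assignment problems [9]; related rounding is used for ridesharing in [10]. The ratio $1-1/e$ without a profit constraint is known [9]. The set system in Section 4.3 is Feige's [11], in a Label Cover form similar to [12], and the curve $1-e^{-x}$ for partial covers appears in [13].

Call the supremum of the polynomial-time approximation ratios the *threshold*. Assuming P ≠ NP, and with $\lambda$, $b$ and a rational $\delta$ fixed, our contributions are as follows.

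1. For every $\lambda\ge2$ and $b<\lambda$, the threshold is $\min\{\delta+\frac{1-\delta}{2\lambda},\frac{b+1}{(b+2)\lambda}\}$. Thus $\frac1{2\lambda}$ and $\frac2{3\lambda}$ are the exact thresholds for the two target ranges of [1]. The lower bound holds on directed road networks with a flat fare and a unit mileage cost.
2. The profit given up in [1] can be reduced. For $b=1$, the threshold reaches $\frac2{3\lambda}$ exactly when $\delta\ge\frac1{6\lambda-3}$. For $\lambda=5$ this replaces $2/3$ by $1/27$.
3. For $b=\lambda$ and $\delta\le\frac1{2\lambda}$, the threshold is $(1+o(1))(\delta+\frac{1-\delta}{2\lambda})$ as $\lambda\to\infty$.
4. Call an instance *closed* if dropping passengers from a non-negative match leaves a non-negative match. On closed instances, the two target ranges of [1] have thresholds $\frac1{\lambda+1}$ (for $\lambda\ge2$) and $\frac2{\lambda+2}$ (for $\lambda\ge4$). For $b=\lambda$, the threshold is at least $1-e^{-\delta}$ and tends to this value as $\lambda\to\infty$.

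The lower bounds in items 3 and 4 use general profit tables, as the model of [1] allows.

Section 2 gives the definitions and the hardness results that we cite. Section 3 treats general instances and Section 4 treats closed instances. Section 5 concludes.

## 2 Preliminaries

An instance has a set of drivers, a set of passengers and a list of feasible matches. A match $e$ consists of one driver and a set $R(e)$ of passengers with $1\le|R(e)|\le\lambda$. It has an integer profit $w(e)$. The matches with $w(e)\ge0$ are the edges of a hypergraph $H^+$.

For a set $X$ of edges, $V(X)$ is its set of vertices, $R(X)$ is its set of passengers and $w(X)$ is its total profit. RPC+ asks for a matching $M$ in $H^+$ with $w(M)\ge c$ that maximizes $|R(M)|$. We write OPT for the optimal value. We write $n^*$ for the largest value of $|R(M)|$ over all matchings in $H^+$, regardless of profit, so $n^*\ge\mathrm{OPT}$.

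In [1], feasibility comes from a road network and time limits, and prices are set by the operator. Any family of matches with non-negative profits can occur as $H^+$. To see this, give everyone the same itinerary and assign profit $-1$ to each unlisted match. For fixed $\lambda$, this instance has polynomial size.

The *greedy matching* $M'$ is built by repeatedly taking a most profitable edge of $H^+$ that is disjoint from the edges already taken. Our results hold for every tie-breaking rule.

**Property 2.1.** *Every edge of $H^+$ shares a vertex with an edge of $M'$.*

Throughout, $\lambda\ge2$, $1\le b\le\lambda$ and the rational number $\delta\in[0,1]$ are constants. Let $A_b=\{e\in M':|R(e)|\le b\}$. The *threshold* $\tau(\lambda,b,\delta)$ is the supremum of the ratios of deterministic polynomial-time algorithms on instances satisfying (1.1). An algorithm must always meet the target.

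**Lemma 2.1.** *Let $a$ be a constant. If a polynomial-time algorithm always meets the target and serves at least $\rho n^*-a$ passengers, then there is a polynomial-time $(\rho-\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* Run the algorithm, enumerate all matchings with at most $a/\varepsilon$ edges, and return the best feasible solution found. If $\mathrm{OPT}\le a/\varepsilon$, the enumeration finds an optimum. Otherwise $\rho n^*-a\ge(\rho-\varepsilon)\mathrm{OPT}$. ∎

The next two theorems are needed only for the results on large $\lambda$.

**Theorem 2.1** (from [2]). *For every $g\ge1$ there are a constant $k$ and a polynomial-time map from SAT formulas to pairs $(J,T)$ with the following properties. Here $J$ is a family of sets of size at most $k$ and $T$ is a positive integer. If the formula is satisfiable, $J$ contains $T$ disjoint sets. Otherwise it contains at most $T/g$ disjoint sets.*

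We view such a family as a set of matches by treating elements as passengers and giving each set its own driver.

A *Label Cover* instance consists of a bipartite graph with sides $P$ and $Q$, alphabets $\Sigma_P$ and $\Sigma_Q$, and a map $\pi_{uv}:\Sigma_P\to\Sigma_Q$ for each edge $uv$. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$.

**Theorem 2.2** ([14, 15]; see [11] for regularity). *For every $\kappa>0$ there is a polynomial-time map from SAT formulas to Label Cover instances that are regular on each side, with degrees and alphabet sizes depending only on $\kappa$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $\kappa$ fraction of the edges.*

## 3 RPC+ variant

In this section, let
$$\rho=\min\Big\{\delta+\frac{1-\delta}{2\lambda},\ \frac{b+1}{(b+2)\lambda}\Big\}. \tag{3.1}$$
We first give an algorithm that approaches this ratio. We then show that no better ratio is possible when $b<\lambda$.

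### 3.1 Algorithm

Let $X$ be a matching in $H^+$, and let $Y$ be the set of edges of $M'$ that meet $X$. Put $B=|R(Y)|$ and $p=|R(X)|$. The pair $K=(X,Y)$ is an *exchange* if
$$1\le B\le b,\qquad |X|=B+1,\qquad V(Y)\subseteq V(X),\qquad p\ge B\lambda+1.$$
Its *gain* is $\gamma(K)=p-B>0$, its *cost* is $w(Y)$, and its *price* is $\theta(K)=w(Y)/\gamma(K)$. Note that $Y\subseteq A_b$. Two exchanges are *disjoint* if their sets $V(X)$ are disjoint.

Algorithm **Exchange** is as follows.

1. Compute $M'$ and list all exchanges in non-decreasing order of price.
2. Scan the list and select each exchange that is disjoint from all those selected earlier. Let $K_1,\dots,K_q$ be the selected exchanges, in order.
3. Take the longest prefix of $K_1,\dots,K_q$ with total cost at most $\delta w(A_b)$. For each $(X,Y)$ in this prefix, remove $Y$ from $M'$ and add $X$. Output the result $M$.

There are $O(|E(H^+)|^{b+1})$ exchanges, so the running time is polynomial. Since the selected exchanges are disjoint, $M$ is a matching, and $|R(M)|$ equals $|R(M')|$ plus the total gain of the prefix. The added edges have non-negative profit, so $w(M)\ge w(M')-\delta w(A_b)\ge c$.

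### 3.2 Analysis of Exchange

Let $M^*$ be a matching with $|R(M^*)|=n^*$. Form a bipartite multigraph whose nodes are the edges of $M'$ on one side and the edges of $M^*$ on the other. An edge in both matchings gives a node on each side. Two nodes on opposite sides are joined by one link for each vertex they share.

For a connected component $C$, let $Y_C\subseteq M'$ and $X_C\subseteq M^*$ be its nodes. Put $B_C=|R(Y_C)|$ and $p_C=|R(X_C)|$. By Property 2.1, $B_C\ge1$. The *deficit* of $C$ is $d(C)=\rho p_C-B_C$, and therefore
$$\sum_C d(C)=\rho n^*-|R(M')|. \tag{3.2}$$

**Lemma 3.1.** *If $d(C)>0$, then $K_C=(X_C,Y_C)$ is an exchange, and*
$$d(C)\le\delta\,\gamma(K_C),\qquad d(C)\le\frac{\lambda}{\lambda+2}.$$

*Proof.* We omit the subscript $C$. A connected component has at least $|X|+|Y|-1$ links. Each link uses a different vertex of $V(Y)$, so there are at most $B+|Y|$ links. Hence $|X|\le B+1$, and equality implies $V(Y)\subseteq V(X)$. In particular,
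$$p\le(B+1)\lambda\le2B\lambda.$$

If $d(C)>0$, then (3.1) gives $p>B\lambda\frac{b+2}{b+1}$. It follows that $p\ge B\lambda+1$, so $|X|=B+1$ and $V(Y)\subseteq V(X)$. It also follows that $B+1>B\frac{b+2}{b+1}$, which means $B\le b$. Since $C$ is a component, $Y$ is exactly the set of edges of $M'$ that meet $X$. Thus $(X,Y)$ is an exchange.

The first term of (3.1) and $p\le2B\lambda$ give
$$d(C)\le\delta p+(1-\delta)B-B=\delta(p-B).$$
The second term and $b\le\lambda$ give
$$d(C)\le\frac{\lambda+1}{\lambda+2}(B+1)-B=\frac{\lambda+1-B}{\lambda+2}\le\frac{\lambda}{\lambda+2}.\qquad∎$$

The next lemma shows that the gain of an exchange covers the deficits of all the components it blocks.

**Lemma 3.2.** *Let $K=(X,Y)$ be an exchange. The components of positive deficit that contain a vertex of $V(X)$ have total deficit at most $\gamma(K)$.*

*Proof.* Each vertex occurs in at most one component, and the vertices of $V(Y)$ occur in at most $|Y|$ components. The number of other vertices of $V(X)$ is
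$$(p+B+1)-(B+|Y|)=p+1-|Y|.$$
So $K$ meets at most $p+1$ components. By Lemma 3.1, their positive deficits sum to at most $(p+1)\frac\lambda{\lambda+2}$. On the other hand,
$$\frac{\gamma(K)}{p+1}=1-\frac{B+1}{p+1}\ge1-\frac{B+1}{B\lambda+2}\ge\frac{\lambda}{\lambda+2}.$$
The last inequality is equivalent to $(B-1)(\lambda-2)\ge0$. ∎

**Theorem 3.1.** *For $1\le b\le\lambda$, Algorithm Exchange meets every target satisfying (1.1) and serves at least $\rho n^*-(b+1)\lambda$ passengers. Hence $\tau(\lambda,b,\delta)\ge\rho$.*

*Proof.* Let $C$ have positive deficit. When Step 2 scans $K_C$, either $K_C$ is selected or it meets an exchange selected earlier. We can therefore assign $C$ to one selected exchange $K_i$ that meets it and has $\theta(K_i)\le\theta(K_C)$.

Let $D_i$ be the total deficit assigned to $K_i$, and put $x_i=D_i/\gamma(K_i)$. By Lemma 3.2, $0\le x_i\le1$. Write $K_i=(X_i,Y_i)$. By Lemma 3.1,
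$$\sum_i x_i\,w(Y_i)=\sum_i\theta(K_i)D_i\le\sum_{d(C)>0}\theta(K_C)\,d(C)\le\delta\sum_{d(C)>0}w(Y_C)\le\delta w(A_b).$$
The last step holds because these sets $Y_C$ are disjoint subsets of $A_b$. By (3.2),
$$\sum_i x_i\,\gamma(K_i)=\sum_{d(C)>0}d(C)\ge\rho n^*-|R(M')|.$$

Thus $x$ is a fractional knapsack solution with items $K_i$, budget $\delta w(A_b)$ and value at least $\rho n^*-|R(M')|$. The items are sorted by price. An optimal fractional solution therefore consists of the prefix from Step 3 and a fraction of at most one more item. That item has gain at most $(b+1)\lambda$, which proves the stated bound. Lemma 2.1 gives $\tau\ge\rho$. ∎

### 3.3 Lower bounds

The hard instances are disjoint unions of stars and one lock.

A *star of order $s$*, where $1\le s\le\lambda$, has a *center* and $s+1$ *petals*. The center is a match with $s$ passengers and profit 1. For each vertex of the center there is one petal. It is a match with $\lambda$ passengers and profit 0 that contains this vertex and otherwise consists of new vertices. A matching that uses the center serves $s$ passengers of the star. The petals together serve $(s+1)\lambda$.

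Let $J$ be a non-empty set of matches on $n_J$ passengers. Let $F$ be a maximal matching in $J$, let $f=|F|$, and let $L$ be a positive integer. The *lock* $(J,F,L)$ gives profit $(f+2)L$ to each edge of $F$ and profit $(f+1)L$ to every other edge of $J$. Since $(f+1)^2=f(f+2)+1$, we have the following.

**Property 3.1.** *Consider the disjoint union of a lock $(J,F,L)$ and $N$ stars.*

1. *$M'$ consists of $F$ and the $N$ centers, so $w(M')=w(F)+N$.*
2. *A matching in $J$ with more than $f$ edges has profit at least $w(F)+L$.*
3. *A matching in $J$ with at most $f$ edges has profit at most $w(F)$. Hence a solution that meets the target $c$ with at most $f$ edges of $J$ omits at most $w(M')-c$ centers.*

We obtain $J$ from a graph $\Gamma_0$ of maximum degree three. Finding a maximum independent set in such graphs is NP-hard [16]. Subdivide each edge twice, which raises the independence number by exactly $|E(\Gamma_0)|$ [17]. The resulting graph $\Gamma$ has no triangle.

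Color the edges of $\Gamma$ properly with three colors, first those at the original vertices and then the middle edges. Add dangling edges so that each vertex of $\Gamma$ sees each color exactly once. Edges of color 1 are drivers, and edges of colors 2 and 3 are passengers. Each vertex of $\Gamma$ defines a match consisting of its three edges. Finally, give each driver $\lambda-2$ extra passengers who belong to all of that driver's matches.

Call this set of matches $J(\Gamma)$. Each of its matches has $\lambda$ passengers, and its matchings correspond to the independent sets of $\Gamma$.

**Lemma 3.3.** *If $b<\lambda$ and P ≠ NP, then $\tau(\lambda,b,\delta)\le\rho$.*

*Proof.* Suppose there is a $(\rho+\varepsilon)$-approximation. Given a maximal matching $F$ in $J=J(\Gamma)$, we use it to find a larger matching whenever one exists.

Choose $N>n_J/\varepsilon$ with $N=O(n_J)$ such that $\delta N$ is an integer. Take the lock $(J,F,N)$ and $N$ stars of order $s$, and set $c=w(M')-\delta w(A_b)$. Here $s=1$ if the first term attains the minimum in (3.1), and $s=b+1$ otherwise. Since $b<\lambda$, no edge of $F$ belongs to $A_b$.

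Consider a feasible solution with at most $f$ edges of $J$.

- If $s=1$, then $w(A_b)=N$. By Property 3.1(3), the solution omits at most $\delta N$ centers. It serves at most $N+(2\lambda-1)\delta N$ passengers of the stars.
- If $s=b+1$, then $A_b=\emptyset$. The solution uses every center and serves $(b+1)N$ passengers of the stars.

In both cases the bound equals $\rho(s+1)\lambda N$. Including the lock, the solution serves at most
$$\rho(s+1)\lambda N+n_J<(\rho+\varepsilon)(s+1)\lambda N \tag{3.3}$$
passengers.

Now suppose that $F$ is not maximum. By Property 3.1(2), a larger matching in $J$ has profit at least $w(F)+N\ge c$. Adding all the petals gives $\mathrm{OPT}\ge(s+1)\lambda N$. By (3.3), the output of the approximation algorithm must contain more than $f$ edges of $J$.

We extend these edges to a maximal matching and repeat. After at most $|J|$ rounds the output is no longer larger, and then $F$ is maximum. This finds a maximum independent set of $\Gamma$ in polynomial time. ∎

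These instances do not need an artificial price scheme.

**Lemma 3.4.** *The hypergraphs $H^+$ in Lemma 3.3 can be realized in polynomial time on a directed road network where, for some flat fare $\Phi$, the profit of each feasible match $e$ is $\Phi|R(e)|$ minus the length of its shortest feasible route.*

*Proof.* Give each person an origin and a destination, all distinct, and make the time and detour limits non-binding. Join each passenger's origin to that passenger's destination by an arc.

Order the passengers of every intended match. In the lock, the extra passengers come first in a fixed order, followed by the passengers of colors 2 and 3. In a petal, the passenger shared with the center, if any, comes first. The remaining orders are arbitrary. For each match, add the arcs that lead from the driver's origin through the passengers' arcs in this order and then to the driver's destination. Call this path the *route* of the match.

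We claim that every path from a driver's origin to the same driver's destination is a route. In a star, a path that changes routes at a shared passenger can end only at another driver's destination. In the lock, the path determines three pairwise adjacent edges of colors 1, 2 and 3. Since $\Gamma$ has no triangle, these edges share a vertex, and the path is the route of that vertex's match.

The last arc of a route belongs to no other route. Let $\Phi=3+\max_e w(e)$. Give the last arc of the route of $e$ the positive length $(\Phi-2)|R(e)|-w(e)$, and give all other arcs length 1. The route of $e$ then has length $\Phi|R(e)|-w(e)$.

No intended match contains another, so each has its prescribed profit. Every other feasible match follows the route of some intended match $e$ but omits a passenger. Its profit is at most $w(e)-\Phi<0$. ∎

Theorem 3.1 and Lemmas 3.3 and 3.4 give the main result.

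**Theorem 3.2.** *Assume P ≠ NP. For every $\lambda\ge2$, $1\le b<\lambda$ and rational $\delta\in[0,1]$,*
$$\tau(\lambda,b,\delta)=\min\Big\{\delta+\frac{1-\delta}{2\lambda},\ \frac{b+1}{(b+2)\lambda}\Big\}.$$
*The same threshold holds on directed road networks where profit is a flat fare per passenger minus mileage.*

**Corollary 3.1.** *Assume P ≠ NP and let $\lambda\ge2$. Then $\tau(\lambda,1,0)=\frac1{2\lambda}$. Moreover, $\tau(\lambda,1,\delta)=\frac2{3\lambda}$ if and only if $\delta\ge\frac1{6\lambda-3}$. This range includes the value $\delta=\frac{\lambda-1}{\lambda+1}$ used in [1].*

*Remark.* Theorem 3.1 loses an additive constant, and LS2 also has a rounding loss on small instances. Take a star of order 1 whose center has profit $\lambda+1$. Add a star of order 2 whose center has profit 3 and whose petals each have profit 2. The target $c=5$ satisfies Assumption 4.1 of [1]. LS2 finds no improvement and serves 3 passengers, while the five petals earn 6 and serve $5\lambda$. So the bound $\frac2{3\lambda}$ in Theorem 4.2 of [1] does not hold literally on every instance. Our proofs do not use that theorem.

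For $b=\lambda$, the profit of the lock also counts toward the amount that may be given up. When $\lambda$ is large, a lock with a large gap makes this contribution negligible.

**Theorem 3.3.** *Assume P ≠ NP, and put $\ell=\delta+\frac{1-\delta}{2\lambda}$. For every $\varepsilon>0$ there is a $\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and all rational $0\le\delta\le\frac1{2\lambda}$,*
$$\frac{\lambda+1}{\lambda+2}\,\ell\ \le\ \tau(\lambda,\lambda,\delta)\ \le\ (1+\varepsilon)\,\ell.$$

*Proof.* Since $\ell\le1/\lambda$, the first inequality follows from Theorem 3.1.

For the second, fix an integer $t>1/\varepsilon$. Take $J$ from Theorem 2.1 with $g=2(t+1)$, and let $\lambda_0=k$. Suppose there is an algorithm with ratio $(1+\varepsilon)\ell$.

Given a maximal matching $F$ in $J$, choose $L\ge n_J$ with $L=O(n_J)$ such that $\delta L$ is an integer. Take the lock $(J,F,L)$ and $N=t\,w(F)$ stars of order 1. Set $c=(1-\delta)w(M')$. Then $w(M')=(1+1/t)N$ and $n_J\le N/t$.

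By Property 3.1(3), a feasible solution with at most $f$ edges of $J$ serves at most
$$N+(2\lambda-1)\,\delta\Big(1+\frac1t\Big)N+\frac Nt=\Big(1+\frac1t\Big)\,\ell\cdot2\lambda N$$
passengers.

If $J$ has a matching with $gf$ edges, its profit is at least
$$2(t+1)f(f+1)L\ge(t+1)f(f+2)L=w(M').$$
In that case $\mathrm{OPT}\ge2\lambda N$, so the algorithm returns more than $f$ edges of $J$.

Repeating as in Lemma 3.3, we reach a matching $F$ such that every matching in $J$ has fewer than $g|F|$ edges. The formula is then satisfiable if and only if $|F|>T/g$, so P = NP. ∎

## 4 Closed RPC+ variant

An instance is *closed* if every sub-match of an edge of $H^+$ is also an edge of $H^+$. A sub-match keeps the driver and a non-empty subset of the passengers. Sub-matches of feasible matches are feasible, so every instance without loss-making matches is closed. This case is motivated by the RPC+ experiments of [1], where only 0.0041% of the matches have negative profit.

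Let $\tau^{\rm cl}(\lambda,b,\delta)$ be the threshold on closed instances, and define
$$\rho^{\rm cl}=\begin{cases}\min\big\{1-e^{-\delta},\ \frac{b+1}{\lambda+b+1}\big\}&\text{if }b<\lambda,\\[2pt] 1-e^{-\delta}&\text{if }b=\lambda.\end{cases}$$

### 4.1 Algorithm

Algorithm **Release** keeps the edges of $M_0=M'\setminus A_b$ and chooses other drivers to reassign. For a driver $\eta$ outside $M_0$, let $w_\eta$ be the profit of its edge in $A_b$, or 0 if it has none.

1. Over the edges of $H^+$ disjoint from $M_0$, maximize $\sum_e|R(e)|x_e$ subject to $x\ge0$ and $\sum_{e\ni v}x_e\le1$ for every vertex $v$. Let $Z$ be the optimal value. Put $x_{\eta r}=\sum_{e\ni\eta,r}x_e$ and
$$\Psi(y)=\sum_r\Big(1-\prod_\eta(1-y_\eta x_{\eta r})\Big),$$
where $\eta$ and $r$ range over the drivers and passengers outside $M_0$.
2. Set $y_\eta=\delta$ if $w_\eta>0$, and $y_\eta=1$ otherwise. While two coordinates $y_\eta,y_{\eta'}$ are fractional, consider the segment in $[0,1]^2$ on which $w_\eta y_\eta+w_{\eta'}y_{\eta'}$ keeps its current value. Move to an endpoint with the larger value of $\Psi$. If one fractional coordinate remains, set it to 0. The drivers with $y_\eta=1$ are *released*.
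3. Let each released driver independently pick one of its edges $e$ with probability $x_e$, or no edge with the remaining probability. Fix these choices by conditional expectations, so that the picked edges cover at least the expected number of passengers.
4. Keep the edges of $M'$ whose drivers are not released. For each picked edge in turn, delete the passengers already served, and add the edge if a passenger remains. Output the result $M$.

### 4.2 Analysis of Release

**Theorem 4.1.** *On closed instances, Algorithm Release runs in polynomial time, meets every target satisfying (1.1), and serves at least $\rho^{\rm cl}n^*-\lambda$ passengers. Hence $\tau^{\rm cl}(\lambda,b,\delta)\ge\rho^{\rm cl}$.*

*Proof.* Each move in Step 2 makes another coordinate integral, so the running time is polynomial. Step 2 keeps $\sum_\eta w_\eta y_\eta\le\delta w(A_b)$. Since the instance is closed, the edges added in Step 4 belong to $H^+$. Hence $w(M)\ge c$.

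Let $z_r=\sum_\eta x_{\eta r}$. Then $0\le z_r\le1$ and $\sum_r z_r=Z$. By concavity, the initial vector satisfies
$$\Psi(y)\ge\sum_r(1-e^{-\delta z_r})\ge(1-e^{-\delta})Z.$$

Along a segment in Step 2, with parameter $u$, each term of $\Psi$ has the form $1-\mu(\alpha-\beta u)(\alpha'+\beta'u)$ with $\mu,\beta,\beta'\ge0$. This is convex in $u$, so no move decreases $\Psi$. Setting the last fractional coordinate $y_\eta$ to 0 loses at most $\sum_r x_{\eta r}\le\lambda$.

For integral $y$, the value $\Psi(y)$ is the expected number of passengers covered in Step 3. All covered passengers are served, and none belongs to $M_0$. Therefore
$$|R(M)|\ge|R(M_0)|+(1-e^{-\delta})Z-\lambda. \tag{4.1}$$

Take a matching that serves $n^*$ passengers. Delete its edges whose drivers belong to $M_0$, and drop the passengers of $M_0$ from the other edges. Since the instance is closed, what remains is feasible for the linear program. Hence
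$$n^*\le Z+|R(M_0)|+\lambda|M_0|. \tag{4.2}$$

If $b=\lambda$, then $M_0$ is empty and the bound follows. Otherwise each edge of $M_0$ has at least $b+1$ passengers, so
$$|R(M_0)|\ge\frac{b+1}{\lambda+b+1}\big(|R(M_0)|+\lambda|M_0|\big).$$
With (4.1) and (4.2), this gives $|R(M)|\ge\rho^{\rm cl}n^*-\lambda$. Lemma 2.1 completes the proof. ∎

**Lemma 4.1.** *On closed instances, $|R(M')|\ge n^*/(\lambda+1)$.*

*Proof.* Suppose that the driver of an edge $e$ is unused by $M'$. Then $R(e)\subseteq R(M')$, since otherwise a one-passenger sub-match of $e$ would violate Property 2.1. So in any matching, such drivers serve at most $|R(M')|$ passengers in total. The other drivers serve at most $\lambda|M'|\le\lambda|R(M')|$. ∎

### 4.3 Lower bounds

**Lemma 4.2.** *Assume P ≠ NP. Then $\tau^{\rm cl}(\lambda,b,0)\le\frac1{\lambda+1}$. If $b<\lambda$, then $\tau^{\rm cl}(\lambda,b,\delta)\le\frac{b+1}{\lambda+b+1}$ for every $\delta$.*

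*Proof.* Take the lock $(J(\Gamma),F,N)$ and $N$ stars of order $s$. Use $s=1$ for the first claim and $s=b+1$ for the second. Shrink each petal through a passenger of a center so that it carries only that passenger. Then add all proper sub-matches of all edges, with profit 0.

The instance is closed. Its greedy matching consists of $F$, the centers and possibly some edges of profit 0. In both cases $\delta w(A_b)=0$, so we may set $c=w(M')=w(F)+N$.

A feasible solution with at most $f$ full edges of $J(\Gamma)$ uses every center. It therefore serves at most $sN+n_J$ passengers. If $F$ is not maximum, a larger matching together with all petals shows that $\mathrm{OPT}\ge(\lambda+s)N$.

For $N>n_J/\varepsilon$, an algorithm with ratio $\frac s{\lambda+s}+\varepsilon$ must thus find a larger matching whenever one exists. We conclude as in Lemma 3.3. ∎

The next construction hides two hard problems. One prevents an algorithm from releasing much more than a $\delta$ fraction of the drivers. The other limits how many passengers those drivers can cover.

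**Lemma 4.3.** *Assume P ≠ NP. For every $\varepsilon>0$ there is a $\lambda_0$ such that $\tau^{\rm cl}(\lambda,b,\delta)\le1-e^{-\delta}+\varepsilon$ for all $\lambda\ge\lambda_0$ and all $b$ and $\delta$.*

*Proof.* Fix an integer $t\ge2$ so large that, for all $\delta\in[0,1]$,
$$1-(1-1/t)^{\delta t+1}+3/t\le1-e^{-\delta}+\varepsilon. \tag{4.3}$$
Given a formula, compute $(J,T)$ by Theorem 2.1 with $g=t$. Also compute a Label Cover instance by Theorem 2.2 with $\kappa=t^{-3}$. Taking disjoint copies of the Label Cover instance preserves its guarantees. We may thus assume that $N=|P|$ is at least $n_J$ and that $\delta N$ is an integer.

Let $\Omega$ be the set of tuples $(v,u_1,\dots,u_t,z)$ in which $v\in Q$, the $u_j$ are neighbors of $v$ with repetition allowed, and $z$ is a map from $\Sigma_Q$ to $\{1,\dots,t\}$. If $d$ is the degree on the side $Q$, then $|\Omega|=|Q|d^t t^{|\Sigma_Q|}\ge tN$. For $u\in P$ and $a\in\Sigma_P$, define
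$$S(u,a)=\{(v,u_1,\dots,u_t,z)\in\Omega:\ u_j=u\text{ and }z(\pi_{uv}(a))=j\text{ for some }j\}.$$
The sizes of these sets and of the sets in $J$ are bounded by a function of $t$. Let $\lambda_0$ be such a bound.

The vertices of $P$ are drivers and the elements of $\Omega$ are passengers. There are three kinds of matches.

- Each driver $u\in P$ has a *solo match* of profit $T$ with a new passenger.
- Each driver $u\in P$ may take any non-empty subset of a set $S(u,a)$, at profit 0.
- On separate vertices, each match of $J$ has profit $N$, and its proper sub-matches have profit 0.

This instance is closed. Set $c=(1-\delta)NT$. The greedy matching contains all solo matches, so $c\le(1-\delta)w(M')$ and (1.1) holds for every $b$.

Suppose that the formula is satisfiable. Then $T$ disjoint matches of $J$ meet the target by themselves. Let $\sigma$ satisfy every Label Cover edge. A passenger $(v,u_1,\dots,u_t,z)$ lies in $S(u_j,\sigma(u_j))$ for $j=z(\sigma(v))$. Assigning every passenger to this driver gives $\mathrm{OPT}\ge|\Omega|$.

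Suppose that the formula is unsatisfiable, and consider a feasible solution. It earns at most $NT/t$ from $J$, so it uses at least $(1-\delta-1/t)N$ solo matches. Call a driver *active* if it serves a passenger of $\Omega$. At most $(\delta+1/t)N$ drivers are active. For each active $u$, choose $\sigma(u)$ so that its passengers lie in $S(u,\sigma(u))$. Label the other vertices of $P$ arbitrarily.

Choose $(v,u_1,\dots,u_t,z)$ uniformly from $\Omega$, and put $a_j=\pi_{u_jv}(\sigma(u_j))$. For $i\ne j$, we have $\Pr[a_i=a_j]\le\kappa$. Indeed, this probability is the expected fraction of edges satisfied when each vertex of $Q$ takes the projected label of a random neighbor. Hence $a_1,\dots,a_t$ are distinct except with probability at most $t^2\kappa=1/t$.

Let $h$ be the number of indices $j$ for which $u_j$ is active. By regularity, each $u_j$ is uniform on $P$, so $\mathbb E h\le\delta t+1$. The passenger is served only if $z(a_j)=j$ for one of these $h$ indices. Given $v,u_1,\dots,u_t$ with distinct $a_j$, these events are independent and each has probability $1/t$. By Jensen's inequality, the passenger is unserved with probability at least
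$$\mathbb E\big[(1-1/t)^h\big]-1/t\ \ge\ (1-1/t)^{\delta t+1}-1/t.$$

At most $N+n_J\le2|\Omega|/t$ passengers lie outside $\Omega$. By (4.3), $\mathrm{OPT}\le(1-e^{-\delta}+\varepsilon)|\Omega|$. An algorithm with a larger ratio would therefore decide SAT. ∎

Combining Theorem 4.1 with Lemmas 4.1–4.3, we obtain the following.

**Theorem 4.2.** *Assume P ≠ NP, and let $\lambda\ge2$, $1\le b\le\lambda$ and rational $\delta\in[0,1]$.*

1. *$\tau^{\rm cl}(\lambda,b,0)=\frac1{\lambda+1}$.*
2. *If $b<\lambda$ and $1-e^{-\delta}\ge\frac{b+1}{\lambda+b+1}$, then $\tau^{\rm cl}(\lambda,b,\delta)=\frac{b+1}{\lambda+b+1}$.*
3. *For every $\varepsilon>0$ there is a $\lambda_0$ such that $\rho^{\rm cl}\le\tau^{\rm cl}(\lambda,b,\delta)\le\rho^{\rm cl}+\varepsilon$ for all $\lambda\ge\lambda_0$ and all $b$ and $\delta$.*

For the target range of LS2 and $\lambda\ge4$, we have $b=1$ and $\delta\ge3/5$. Then $1-e^{-\delta}>\frac13\ge\frac2{\lambda+2}$, so part 2 gives the threshold $\frac2{\lambda+2}$.

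## 5 Conclusion

Unless P = NP, the two ratios of Gu and Liang are the exact thresholds for their target ranges at every capacity $\lambda\ge2$. There is still room for improvement in two respects. The ratio $\frac2{3\lambda}$ can be approached by giving up only a $\frac1{6\lambda-3}$ fraction of the greedy one-passenger profit. On closed instances, giving up any fixed fraction of the whole greedy profit allows a ratio that does not depend on the capacity.

For $b=\lambda$ and $\delta>0$, our bounds match only as $\lambda\to\infty$, and on general instances only for $\delta\le\frac1{2\lambda}$. We have not determined these thresholds at small capacities. It would also be useful to know whether $1-e^{-\delta}$ can be exceeded on closed instances whose profits come from fares and mileage.
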